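# Explicit sub-replication of volatility derivatives in the presence of jumps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give explicit model-independent lower bounds on derivatives that pay an increasing concave function of realized volatility. Call prices are known at maturity and arbitrary jumps are allowed. For absolute returns and frequent monitoring, one formula gives the best sub-replicating price within a factor of 1.47, for every terminal law and every such payoff. When the payoff is capped below an explicit threshold, we find the price exactly, together with an optimal hedge that uses three strikes. For log-returns, we obtain the exact price under a slightly lower threshold, and two-sided bounds with cap-dependent constants for any cap below 100%. The hedges come from a pathwise inequality whose constant is optimal for every cap. We also obtain a substitute for the Burkholder–Davis–Gundy inequality for exponents below one, where that inequality fails.

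**Keywords:** Model risk, robust hedging, volatility swaps, volatility options, jumps, martingale inequalities.

## 1 Introduction

When stock prices are continuous, call prices at a given maturity determine the price of a variance swap (Dupire 1993, Neuberger 1994). They do not determine the price of a nonlinear function of realized variance. Bounds on such derivatives were given in (Carr and Lee 2010), and optimal bounds follow from the Root and Rost embeddings (Cox and Wang 2013a, Cox and Wang 2013b). All these results exclude jumps.

Less is known when jumps are allowed. For variance swaps, explicit bounds that are optimal under frequent monitoring were found in (Hobson and Klimmek 2012, Kahalé 2016b). Volatility derivatives are replicated in (Carr, Lee and Lorig 2021) under independence assumptions and a specified jump structure. Without such assumptions, optimal bounds on capped volatility swaps were calculated numerically in (Kahalé 2016a), with a striking outcome. For a flat 20% smile, the best sub-replicating price is between 7% and 8%, whereas it exceeds 18% for the variance swap. The optimal portfolio in Table 11 of that paper is essentially long at the money and short two wings.

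This paper explains these observations for an arbitrary smile. Let X be the return of the stock at maturity, with the law μ implied by call prices. Choose a so that the regions |X| < a and |X| > a each contribute half of E|X|, splitting the atoms at ±a if necessary. Let ν be the outer part of μ and p its mass. Let G be continuous, concave and non-decreasing with G(0) = 0, and consider the derivative that pays G of the realized volatility. We show the following in the limit of frequent monitoring.

- For absolute returns, the best sub-replicating price lies between 0.68T and T, where T = ∫G(2 ln 2 · |x|) ν(dx). One model, which does not depend on G, prices every such derivative at T or less (Theorem 4.1).
- If G is constant beyond c, the best sub-replicating price is exactly pG(c), provided c ≤ a/2 for absolute returns, or c ≤ a/(2+2a) for log-returns (Corollary 4.1). This also gives the best super-replicating price of volatility puts with such strikes.
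- For log-returns and any cap c < 1, two-sided bounds hold with constants that depend only on c (Theorem 4.2).
- For every smile, realized volatility can be vanishingly small with probability 1−p ≥ 1/2, and this probability is optimal. It is about 76% for a normal law (Section 5).

Our hedges are valid for any number of monitoring dates. We are not aware of a previously published explicit optimal bound on a nonlinear volatility derivative, for a general terminal law, that allows arbitrary jumps. Above the thresholds just stated, we bracket the price but do not determine it.

The closest earlier result is the sharp inequality of (Osękowski 2005): the mean absolute value of a martingale is at most twice the mean of its square function. It is the uncapped case of our Theorem 3.1. The pathwise approach follows (Beiglböck and Siorpaes 2015), and our dynamic position resembles the scale-free learning rule of (Orabona and Pál 2018). Martingales that drift and then jump once are used in (Hobson and Klimmek 2012), in connection with the embedding of (Perkins 1986). The decomposition of a law into two-point laws is classical (Hall 1968). The new ingredients are the splitting of μ at a and a hedge that accounts optimally for the cap.

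Section 2 contains definitions. Section 3 gives the pathwise inequality and Section 4 the price bounds. Examples are discussed in Section 5 and extensions in Section 6. Section 7 concludes. The remaining proofs are in the appendix.

## 2 Preliminaries

### 2.1 The modelling framework

Interest rates and dividends are null. The stock is worth S_i at time-step i, 0 ≤ i ≤ m, with S_0 = 1. Set X_i = S_i − 1. The non-annualized realized volatilities for absolute returns and for log-returns are

$$R=\Big(\sum_{i=1}^m (X_i-X_{i-1})^2\Big)^{1/2},\qquad R^{\log}=\Big(\sum_{i=1}^m \ln^2\frac{S_i}{S_{i-1}}\Big)^{1/2}.$$

All real paths are allowed in the first case, and all positive paths in the second. A *gains function* is a sum Σ ξ_i(X_i − X_{i−1}), where ξ_i is a bounded Borel function of X_1, …, X_{i−1}.

Call prices at time-step m determine a law μ for X_m. We assume that μ is integrable, has mean 0 and is not δ_0. For log-returns, μ is carried by (−1, ∞). Subsection 6.1 treats finitely many strikes.

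A *payoff* is a continuous, concave, non-decreasing function G on [0, ∞) with G(0) = 0. Payoffs are subadditive. Let G_K(s) = min(s, K) for 0 < K ≤ ∞. Every payoff can be written as

$$G=\int_{(0,\infty]} G_K\,\gamma(dK),\tag{2.1}$$

where γ((K, ∞]) is the right derivative of G at K.

The best sub-replicating price π_m(G) is the supremum of ∫f dμ over the μ-integrable functions f such that, for some gains function g,

$$f(X_m)+g\le G(R)\quad\text{on every path.}$$

Define π_m^log(G) in the same way with R^log. Both prices are non-increasing in m, since a path can be prolonged by a constant step. Denote their limits by π_∞(G) and π_∞^log(G).

A *model* is a martingale law P for (X_i) under which X_m has law μ. Taking expectations shows that, for any model,

$$\pi_m(G)\le E_P\,G(R),\qquad \pi_m^{\log}(G)\le E_P\,G(R^{\log}).\tag{2.2}$$

We prove lower bounds by exhibiting hedges and upper bounds by exhibiting models. Our bounds therefore apply to the infimum of model prices as well.

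### 2.2 The tail measure

Let C = ½∫|x| dμ be the price of the at-the-money call, and let

$$a=\sup\Big\{w>0:\int_{|x|<w}|x|\,d\mu\le C\Big\}.$$

Then 0 < a < ∞. The *tail measure* ν is the restriction of μ to {|x| > a}, plus the fraction of its restriction to {|x| = a} that makes

$$\int |x|\,d\nu=C.\tag{2.3}$$

The measure μ − ν is carried by [−a, a]. Let p be the mass of ν. Since ap ≤ C ≤ a(1−p), we have p ≤ 1/2. For z > 0, set

$$T(G,z)=\int G(z|x|)\,\nu(dx).$$

Our static hedges are built from

$$b_w(x)=\tfrac12|x|-(|x|-w)^+,\qquad w>0.$$

This is half an at-the-money straddle, less a strangle with strikes 1 ± w. Its price is B(w) = ∫b_w dμ. By (2.3),

$$B(w)\le\int\min(|x|,w)\,d\nu,\quad\text{with equality if } w\ge a.\tag{2.4}$$

In particular, p = max_w B(w)/w, so p can be read directly from option prices.

### 2.3 Ramps

Let u lie strictly between x and y. The *n-step ramp from u to x against y* is the following martingale. It starts at u. At each step, it either advances by (x−u)/n or jumps to y, where it then stays. Its terminal law is the law on {x, y} with mean u.

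Let J be the size of the jump, with J = 0 if there is none. Then J ≤ |x−y|, and the realized volatility of the ramp is at most |x−u|/√n + J. Throughout the paper, λ = 2 ln 2.

**Lemma 2.1.** *If u = 0 and |x| ≤ |y|, then E(J | J > 0) ≤ λ|y|.*

*Proof.* Let h = |x|/n and r = |x|/|y| ≤ 1. The probability that no jump occurs in the first i steps is |y|/(|y| + ih). A jump at step i has size |y| + (i−1)h. Hence

$$E(J)=\sum_{i=1}^n\frac{|y|h}{|y|+ih}\le |y|\ln(1+r).$$

The probability of a jump is r/(1+r). The function (1 + 1/r) ln(1+r) is increasing and equals λ at r = 1. □

## 3 A pathwise inequality

For z > 0, define

$$\kappa(z)=\inf_{0<q\le1}\Big(q+z\,\frac{1-q}{1+q}\Big)=
\begin{cases}z,& z\le 1/2,\\ 2\sqrt{2z}-z-1,&1/2\le z\le2,\\ 1,& z\ge2.\end{cases}\tag{3.1}$$

The function κ is concave. The ratio ρ(z) = κ(z)/z is non-increasing and equals 1 for z ≤ 1/2.

Let R_w be the realized volatility of the path obtained by projecting each X_i on [−w, w]. Then R_w ≤ R. For positive paths, the projected prices lie in (0, 1+w], and projection does not increase the absolute value of a log-return. Hence

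$$R_w\le(1+w)R^{\log}.\tag{3.2}$$

**Theorem 3.1.** *Let w and K be positive real numbers. For every m, there is a gains function g, with positions bounded by κ(K/w)/2 in absolute value, such that on every path*

$$\kappa(K/w)\,b_w(X_m)\le \min(R_w,K)+g.\tag{3.3}$$

*No constant larger than κ(K/w) has such a hedge for every m, even if R_w is replaced with R and the positions are unrestricted.*

By scaling, we can assume that w = 1. The case K > 2 follows from the case K = 2. The case K < 1/2 follows from the case K = 1/2, because min(s, K) ≥ 2K min(s, 1/2). Assume therefore that 1/2 ≤ K ≤ 2, and set

$$q=\sqrt{2K}-1\in[0,1],\qquad \kappa=\kappa(K)=K-q^2,\qquad \ell=K-q=\frac{1+q^2}{2}.$$

Note that ℓ ≤ κ, κ + ℓ = 1 + q and K ≤ 2ℓ. For 0 ≤ s ≤ K, let

$$k(s)=\min(\kappa,K-s),\qquad j(\Delta)=\kappa+\frac{\Delta^2+\ell^2}{2\ell},$$

$$W(x,s)=\max_{|\Delta|\le k(s)}\big(\Delta x-s\,j(\Delta)\big).\tag{3.4}$$

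For s > 0, the maximum is attained at Δ(x, s), the projection of ℓx/s on [−k(s), k(s)]. Set Δ(0, 0) = 0. We will see that W(x, s) is a lower bound on the gains of the strategy Δ when the return is x and the accrued volatility is s.

**Lemma 3.1.** *If 0 ≤ s ≤ K, |y| ≤ 1 and |Δ| ≤ k(s), then*

$$W(y,s)\ge\kappa|y|-2s,\tag{3.5}$$

$$\Delta y-s\,j(\Delta)\ge\kappa-2K.\tag{3.6}$$

**Lemma 3.2.** *Assume that s > 0 or x = s = 0. If s′ = √(s² + d²) ≤ K, then*

$$W(x+d,s')\le W(x,s)+\Delta(x,s)\,d.\tag{3.7}$$

*Proof of Theorem 3.1.* Let Y_i be the projection of X_i on [−1, 1], and let s_i be the realized volatility of Y up to time-step i. Let τ be the first i such that |X_i| ≥ 1 or s_i > K, with τ = m if there is none. Thus Y_i = X_i for i < τ.

For i ≤ τ, hold Δ_i = Δ(X_{i−1}, s_{i−1}) shares during period i. After τ, hold no shares if |X_τ| < 1, and hold −κ sgn(X_τ) shares otherwise. Let g′ be the gains of this strategy, and set

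$$\bar g=\sum_{i\le\tau}\Delta_i(Y_i-Y_{i-1}).$$

If s_τ ≤ K, then (3.7) and (3.5) give

$$\bar g\ge W(Y_\tau,s_\tau)\ge\kappa|Y_\tau|-2s_\tau.\tag{3.8}$$

If s_τ > K, we use (3.7) up to time-step τ−1, and then (3.6):

$$\bar g\ge W(Y_{\tau-1},s_{\tau-1})+\Delta_\tau(Y_\tau-Y_{\tau-1})=\Delta_\tau Y_\tau-s_{\tau-1}j(\Delta_\tau)\ge\kappa-2K.\tag{3.9}$$

Observe that 2b_1(x) = min(|x|, 2−|x|) ≤ 1. We claim that

$$g'\ge2\kappa\,b_1(X_m)-2\min(s_\tau,K).\tag{3.10}$$

Assume first that |X_τ| < 1, so that g′ = ḡ. If s_τ ≤ K, then τ = m and (3.10) follows from (3.8). Otherwise it follows from (3.9).

Assume now that |X_τ| ≥ 1. Both (3.8) and (3.9) then read ḡ ≥ κ − 2 min(s_τ, K). Since |Δ_τ| ≤ κ,

$$g'\ge\bar g-\kappa(|X_\tau|-1)-\kappa\,\mathrm{sgn}(X_\tau)(X_m-X_\tau)\ge\kappa\big(2-\mathrm{sgn}(X_\tau)X_m\big)-2\min(s_\tau,K),$$

which implies (3.10).

As s_τ ≤ R_1, (3.3) holds with g = g′/2. The optimality of the constant is shown in Section C. □

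**Remark 3.1.** Take K = 2w and let w go to infinity along a fixed path. We obtain |X_m|/2 ≤ R + g, where the position is half the projection of X_{i−1}/s_{i−1} on [−1, 1], and s_i is the realized volatility of X up to time-step i. This is a pathwise form of the inequality of (Osękowski 2005).

## 4 The best sub-replicating price

### 4.1 Absolute returns

**Theorem 4.1.** *For every payoff G, every m and every z > 0,*

$$\rho(z)\,T(G,z)\le\pi_m(G)\le T(G,\lambda)+G(a/\sqrt m).\tag{4.1}$$

*The upper bound is achieved or improved by a model that does not depend on G. For each z, the factor ρ(z) is the largest one valid for all μ, G and m. In particular,*

$$0.68\;T(G,\lambda)\le\pi_\infty(G)\le T(G,\lambda).\tag{4.2}$$

*Proof.* We first prove the lower bound. For 0 < K < ∞, set w = max(a, K/z). Then K/w ≤ z and

$$\frac Kw\,B(w)=T(G_K,z).\tag{4.3}$$

Indeed, if w = K/z, this is (2.4). If w = a > K/z, both sides equal Kp.

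By Theorem 3.1, G_K(R) is sub-replicated by κ(K/w) b_w(X_m) and a gains function, at cost

$$\kappa(K/w)B(w)=\rho(K/w)\,T(G_K,z)\ge\rho(z)\,T(G_K,z).$$

For K = ∞, Remark 3.1 gives a hedge whose cost is C ≥ κ(z)C = ρ(z)T(G_∞, z).

We now integrate these hedges with respect to the measure γ in (2.1). The positions are jointly Borel in K and the path. They are bounded by min(1, K/a), and the static payoffs are bounded by min(1, K/a)|x|. Since ∫min(1, K/a) γ(dK) = G(a)/a is finite, the integral is an admissible hedge for G(R). By Fubini's theorem, its cost is at least ρ(z)T(G, z).

We turn to the upper bound. Let β = μ − ν. Since ∫x⁺dμ = ∫x⁻dμ = C, (2.3) implies that

$$\int x^+d\beta=\int y^-d\nu=:C_+,\qquad\int x^-d\beta=\int y^+d\nu=:C_-.$$

Consider the measure

$$\frac{|x|+|y|}{C_\pm}\,\beta(dx)\,\nu(dy)\quad\text{on }\{\pm x>0,\ \pm y<0\},\tag{4.4}$$

omitting a part whose constant C_± is null. The centered law on {x, y} gives weight |y|/(|x|+|y|) to x and weight |x|/(|x|+|y|) to y. When these laws are mixed according to (4.4), the atoms at y add up to ν. The atoms at x add up to β with its atom at 0 removed.

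With probability β({0}), let the path stay at 0. Otherwise, draw (x, y) according to (4.4) and run the m-step ramp from 0 to x against y. A mixture of martingale laws is a martingale law, and the terminal law is μ. We have thus built a model, in which the jump destinations are distributed according to ν.

Since |x| ≤ a ≤ |y|, we have G(R) ≤ G(a/√m) + G(J). By Lemma 2.1 and Jensen's inequality, the mean of G(J) given (x, y) and J > 0 is at most G(λ|y|). The upper bound now follows from (2.2).

Finally, (4.2) holds because ρ(λ) = 0.6808…. The optimality of ρ(z) is shown in Section C. □

### 4.2 Log-returns

**Theorem 4.2.** *Let G be a payoff that is constant on [c, ∞), where 0 < c < 1. For every m and every z > 0,*

$$\pi_m^{\log}(G)\ge\rho(z+c)\,T(G,z),\qquad\text{and}\qquad\pi_\infty^{\log}(G)\le T\Big(G,\frac{\lambda}{1-c}\Big).\tag{4.5}$$

Taking z = λ/(1−c) brackets the price within the factor 1/ρ(z+c), which tends to 1/ρ(λ) < 1.47 as c goes to 0.

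*Proof.* The measure γ is carried by (0, c]. For K ≤ c, set w = max(a, K/z) and z′ = (1+w)K/w ≤ z + c. By (3.2),

$$\min(R^{\log},K)\ge\frac{\min(R_w,(1+w)K)}{1+w}.$$

By Theorem 3.1 and (4.3), the right-hand side is sub-replicated at cost

$$\frac{\kappa(z')}{1+w}B(w)=\rho(z')\,\frac KwB(w)\ge\rho(z+c)\,T(G_K,z).$$

The positions are bounded by K/a, so we can integrate with respect to γ as before.

For the upper bound, use the model in the proof of Theorem 4.1. Given (x, y), we have R^log ≤ ε_m(x) + J′. Here J′ is the absolute log-return of the jump, and ε_m(x) = |x|/(√m min(1, 1+x)). The mean of G(ε_m(x)) tends to 0 by bounded convergence.

If |y| ≥ c, then G(J′) ≤ G(c) = G(λ|y|/(1−c)). If |y| < c, all prices on the ramp exceed 1−c, and so J′ ≤ J/(1−c). We conclude by Lemma 2.1 and Jensen's inequality. □

### 4.3 Exact prices

**Corollary 4.1.** *Let G be a payoff that is constant on [c, ∞), where c > 0.*

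1. *If c ≤ a/2, then pG(c) ≤ π_m(G) ≤ pG(c) + G(a/√m).*
2. *If c ≤ a/(2+2a), then π_m^log(G) ≥ pG(c) for all m, and π_∞^log(G) = pG(c).*

*In both cases, the static position (G(c)/a) b_a, which uses three strikes, is part of a hedge of cost pG(c). The threshold a/2 in the first statement cannot be increased when μ is uniform on {−a, a}.*

*Proof.* We have T(G, z) = pG(c) whenever za ≥ c. Apply (4.1) with z = 1/2, and (4.5) with z = c/a. In the second case z + c ≤ 1/2, so the factor ρ equals 1 in both cases.

For each K ≤ c, the hedges above use w = a and the static position (K/a) b_a. Their integral is (G(c)/a) b_a. The last statement is shown in Section C. □

## 5 Examples

### 5.1 Volatility swaps

For G(s) = s, (4.1) with z = 2 gives

$$C\le\pi_\infty(G)\le(2\ln2)\,C.$$

The lower bound is that of (Osękowski 2005). The upper bound shows that all the other strikes together can improve on the at-the-money straddle by at most 39%.

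The model that reaches X_m in a single step prices the swap at 2C. Hence, for absolute returns and frequent monitoring, the best super-replicating price is at least 1/ln 2 > 1.44 times the best sub-replicating price, *for every smile*. In contrast, R² = X_m² − 2ΣX_{i−1}(X_i − X_{i−1}), so the variance swap on absolute returns has no model risk. This establishes, for absolute returns, the difference between the two contracts that was observed numerically in (Kahalé 2016a, Subsection 5.4).

### 5.2 Volatility puts

A volatility put with strike K pays K − min(R, K). By Corollary 4.1, its best super-replicating price tends to K(1−p) if K ≤ a/2. The same holds for log-returns if K ≤ a/(2+2a). The static hedge holds K bonds, buys K/a strangles with strikes 1 ± a, and sells K/(2a) at-the-money straddles.

Since min(R, a/2) ≤ δ + (a/2)1_{R>δ}, every model satisfies

$$P(R\le\delta)\le1-p+2\delta/a.$$

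In the model of Theorem 4.1, R ≤ a/√m with probability at least 1−p. Thus 1−p is the largest probability of vanishing realized volatility that call prices allow.

### 5.3 Discussion of results

Let μ be normal with standard deviation σ, and let Φ be the standard normal distribution function. Then

$$a=\sigma\sqrt{2\ln2}\approx1.177\,\sigma,\qquad p=2\Phi(-\sqrt{2\ln2})\approx0.239.$$

For absolute returns, a volatility put with strike K ≤ 0.588σ therefore has a limiting best super-replicating price of about 0.761K.

Consider now the cap K = σ√2.5 used in (Kahalé 2016a). Then T(G_K, 1) ≈ 0.350σ and T(G_K, λ) = Kp ≈ 0.378σ. As ρ(1) = 2√2 − 2, Theorem 4.1 places π_∞(G_K) between 0.29σ and 0.38σ. For a 20% volatility, this is the range from 5.8% to 7.6%.

The prices reported in that paper are 7.67% for one month and 7.06% for one year. They were obtained with log-returns and finitely many strikes and dates, so the comparison is only indicative. Up to a linear function, b_w is long one at-the-money call and short one call on each wing, which is the pattern of its Table 11.

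## 6 Extensions

### 6.1 Finitely many calls

Suppose, as in (Kahalé 2016a), that the stock ranges in an interval [L, M] and that finitely many calls trade at time-step m. Assume that their prices are consistent with some law on [L, M] with mean 1, and that the at-the-money call is among them and has a positive price.

Split the mass of this law between neighboring points of the grid formed by L, M and the strikes, preserving the mean. The result does not depend on the law chosen. Let μ* be the corresponding law of X_m.

**Proposition 6.1.** *In this market, the price bounds of Theorem 4.1 and Corollary 4.1(1) hold with μ = μ\*. If L > 0, so do those of Theorem 4.2 and Corollary 4.1(2).*

*Proof.* Our models match the quoted prices and stay in [L, M], which gives the upper bounds. Each of our static payoffs f is concave on either side of the spot, which is a grid point. The piecewise linear interpolant of f on the grid is therefore at most f. It is a portfolio of bonds, stock and traded calls, and its cost is ∫f dμ*. □

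### 6.2 Continuous time and exponents below one

For 0 < r < 1, no inequality E|N_1|^r ≤ c_r E[N]_1^{r/2} holds for all martingales N with jumps. See (Burkholder and Gundy 1970) and the survey (Kühn and Schilling 2022). The following corollary identifies the part of the terminal law that the quadratic variation does control.

**Corollary 6.1.** *Let N range over the càdlàg martingales on [0, 1] with N_0 = 0 and N_1 of law μ. For every payoff G and every z > 0,*

$$\rho(z)\,T(G,z)\le\inf_N E\,G\big([N]_1^{1/2}\big)\le T(G,\lambda).$$

*In particular, for 0 < r ≤ 1,*

$$2^{-r}\int|x|^r d\nu\le\inf_NE\,[N]_1^{r/2}\le(2\ln2)^r\int|x|^r d\nu.$$

*Proof.* The realized volatility of N along dyadic partitions converges in probability to [N]_1^{1/2}. For K < ∞, the lower bound for G_K follows from (2.2), (4.1) and bounded convergence. It extends to K = ∞ by monotone convergence, and to G by (2.1).

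For the upper bound, view the m-step models as piecewise constant càdlàg martingales and let m go to infinity. The last display is the case G(s) = s^r and z = 1/2. □

## 7 Conclusion

When jumps are allowed, lower prices of concave volatility derivatives are governed by the outer part of the terminal law, which carries half of its first absolute moment. The stock can reach the inner part with almost no realized volatility, and the outer part in one jump.

For absolute returns and frequent monitoring, this model is optimal within a factor of 1.47 for all the payoffs considered. It is exactly optimal for low caps, for both absolute returns and log-returns. We have not determined the exact price for higher caps, and we do not claim that the constant 2 ln 2 is optimal. Our upper bound for log-returns requires a cap.

## A Proof of Lemma 3.1

Write k = k(s). We first show that

$$s\,j(k)\le2s-(\kappa-k).\tag{A.1}$$

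If s ≤ q², then k = κ and

$$j(\kappa)=\frac{(\kappa+\ell)^2}{2\ell}=\frac{(1+q)^2}{1+q^2}\le2.$$

If s ≥ q², then k = ℓ + q − s and κ − k = s − q². Since j(k) = κ + k + (k−ℓ)²/(2ℓ) and κ + ℓ = 1 + q,

$$s\,j(k)=s+q^2-(q-s)^2\Big(1-\frac{s}{2\ell}\Big)\le s+q^2,$$

because s ≤ K ≤ 2ℓ. Thus (A.1) holds in both cases.

For |y| ≤ 1, it follows that

$$W(y,s)\ge k|y|-s\,j(k)\ge\kappa|y|+(\kappa-k)(1-|y|)-2s,$$

which implies (3.5). For |Δ| ≤ k,

$$\Delta y-s\,j(\Delta)\ge-k-s\,j(k)\ge\kappa-2(k+s)\ge\kappa-2K.\qquad\square$$

## B Proof of Lemma 3.2

Removing the constraint in (3.4) shows that, for s > 0,

$$W(x,s)\le Q(x,s):=\frac{\ell(x^2-s^2)}{2s}-\kappa s,$$

with equality if |x| ≤ k(s)s/ℓ.

If x = s = 0 and d ≠ 0, then W(d, |d|) ≤ Q(d, |d|) = −κ|d| ≤ 0, and (3.7) holds. The case d = 0 is trivial.

Assume now that s > 0 and |x| ≤ k(s)s/ℓ, so that Δ(x, s) = ℓx/s. Let y = x + d. Since y² − s′² = x² − s² + 2xd,

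$$Q(x,s)+\frac{\ell x}{s}d-Q(y,s')=(s'-s)\Big(\kappa-\frac{\ell(s'^2-y^2)}{2ss'}\Big).$$

It therefore suffices to show that

$$s^2-x^2+2|x||d|\le\frac{2\kappa}{\ell}\,ss'.\tag{B.1}$$

If |x| ≥ s, the left-hand side of (B.1) is at most 2|x|s′, and |x| ≤ κs/ℓ. If |x| ≤ s, the Cauchy–Schwarz inequality gives

$$\frac{s^2-x^2}{s}\,s+2|x||d|\le s'\sqrt{\frac{(s^2-x^2)^2}{s^2}+4x^2}=s'\,\frac{s^2+x^2}{s}\le2ss',$$

and (B.1) follows since ℓ ≤ κ.

Finally, assume that x > x_0 = k(s)s/ℓ, the case x < −x_0 being symmetric. Then Δ(x, s) = Δ(x_0, s) = k(s) and W(x, s) = W(x_0, s) + k(s)(x − x_0). The function W(·, s′) is k(s′)-Lipschitz, and k(s′) ≤ k(s). By the previous case,

$$W(x+d,s')\le W(x_0+d,s')+k(s)(x-x_0)\le W(x,s)+k(s)\,d.\qquad\square$$

## C Optimality of the constants

Fix K > 0, q ∈ (0, 1] and ε ∈ (0, 1), and consider the following martingale with 2n steps. In the first n steps, run the ramp from 0 to ε against −q. It jumps with probability η = ε/(q+ε), and the jump has size at most q + ε.

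If it has jumped and q < 1, run the ramp from −q to −1 against 1 in the next n steps. This second ramp ends without a jump with probability (1+q)/2. In all other cases, the path stays constant.

The terminal law μ does not depend on n. It gives weight 1−η to ε and total weight η to {−1, 1}. As (1−η)ε = ηq,

$$C=B(1)=\frac{\eta(1+q)}2.$$

Bounding min(R, K) by K when the second ramp jumps, we get

$$\limsup_{n\to\infty}E\min(R,K)\le\eta\Big((q+\varepsilon)\frac{1+q}2+K\frac{1-q}2\Big)=B(1)\Big(q+\varepsilon+K\frac{1-q}{1+q}\Big).\tag{C.1}$$

By (3.1), the last factor can be made arbitrarily close to κ(K).

*Theorem 3.1.* Suppose that κ′b_1(X_m) ≤ min(R, K) + g on every path, for every m and some gains function g. Taking expectations and using (C.1) shows that κ′ ≤ κ(K).

*Theorem 4.1.* Take K = z and G = G_z. Since μ is carried by [−1, 1], (2.3) gives T(G, z) = zC = zB(1). By (2.2) and (C.1), the ratio π_∞(G)/T(G, z) can be made arbitrarily close to κ(z)/z = ρ(z).

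*Corollary 4.1.* Modify the martingale so that, if the first ramp ends at ε, it continues with the ramp from ε to 1 against −1. The terminal law is now uniform on {−1, 1}, for which a = 1 and p = 1/2. The new ramp jumps with probability (1−ε)/2. Hence

$$\pi_\infty(G_K)\le(1-\eta)K\frac{1-\varepsilon}2+\eta\Big((q+\varepsilon)\frac{1+q}2+K\frac{1-q}2\Big)=\frac K2+\varepsilon\Big(\frac{1+q}2-\frac{Kq}{q+\varepsilon}\Big).$$

If K > 1/2, choose q small and then ε much smaller than q. The last bracket is negative, and so π_∞(G_K) < K/2 = pK. The case of a general a follows by scaling. □
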